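# Q-Learning over Unknown Time-Varying Networks in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that sample the same discounted Markov Decision Process (MDP) and broadcast over a directed network whose links change arbitrarily and are unknown to them. We assume only that any $B$ consecutive graphs are jointly strongly connected. Existing speedup guarantees for Q-learning on time-varying networks begin after the whole network has mixed. We show that this wait is unnecessary. Let $H$ be the effective horizon. After $T=\tilde\Omega(H)$ steps, our algorithm gives every agent an error of $\tilde O\big(\sqrt{H^3/(TN_T)}\big)$, where $N_T=\min\{N,1+T/B\}$. Up to logarithms, no algorithm does better over this class of networks, even with unlimited messages. Our messages contain $\tilde O(1)$ Q-tables and a header of $\tilde O(N_T)$ bits. The main tool is a network code that lets every agent decode the messages of $n$ distinct agents within $O(nB)$ steps, however large the network is.

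## I. Introduction

Agents that learn in a common environment can share the work of sampling it, provided their information reaches one another in time. Maity, Zhu, Mitra and Heath [1] study this in a model where sampling and communication run on one clock. In each step, an agent draws one sample per state-action pair and can send one Q-table to its current neighbors. We ask two questions about this model.

(i) **(Time Complexity)** How long must agents on a time-varying network run to reach a given accuracy?

(ii) **(Message Content)** What should they send to achieve this time, if they know nothing about the links?

Write $H=1/(1-\gamma)$ for the effective horizon. The algorithm VRDQ of [1] has error $\tilde O(H^{5/2}/\sqrt{NT})$ after a burn-in of $\tilde O(HB/(1-\omega))$ steps, where $\omega$ is the contraction factor of $B$ consensus steps. On a ring, $1/(1-\omega)$ is of order $N^2$, so the guaranteed time to reach error $\varepsilon$ is
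$$\tilde O\Big(\frac{H^5}{N\varepsilon^2}+HBN^2\Big).$$
Adding agents eventually makes this bound worse. Even for the best $N$, it is of order $B^{1/3}H^{11/3}\varepsilon^{-4/3}$.

We prove that, for $0<\varepsilon\le\min\{\sqrt{BH},H/100\}$, the optimal worst-case time is
$$\tilde\Theta\bigg(\frac{H^3}{N\varepsilon^2}+\min\Big\{\frac{H^3}{\varepsilon^2},\ \frac{\sqrt{BH^3}}{\varepsilon}\Big\}\bigg).\tag{1}$$
Neither the mixing time nor the diameter appears.

**Related Work.** Decentralized Q-learning goes back to [2], and finite-time bounds for decentralized policy evaluation appear in [3]. With a central server, Woo, Joshi and Chi [4] prove a linear speedup, and Salgia and Chi [5] attain the minimax sample complexity of [6].

Without a server, the usual tool is consensus, which is diffusive. On a ring, $t$ consensus steps reduce variance only by a factor of order $\sqrt t$. On directed time-varying graphs, the general bounds for push-sum are exponential in $N$ [7]. Polynomial gossip [8] and spanning trees [9] are faster, but they rely on a fixed graph. For stochastic optimization on a fixed line, Tyurin and Richtárik [9] obtain a square-root term analogous to the one in (1). Shihab [10] also contrasts direct propagation with mixing, for dynamic programming with states partitioned over a fixed graph.

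The closest results for unknown dynamic graphs concern token dissemination [11]. Random linear network coding [12] delivers all $N$ tokens to all agents in $O(NB)$ steps [13], [14]. Before that time, an agent may hold a few equations in many unknowns and be unable to decode any of them. The rate (1) requires useful information during exactly this period.

• **Algorithmic Contribution.** We introduce Coded Polling Q-learning (CPQ). It runs a network code several times in parallel, replacing a random fraction of the tokens by zero in each run. We show that this turns a constant fraction of an agent's equations into decoded tokens. A second mechanism makes many of these tokens refer to the same value function, although the agents have no time to agree on one.

• **Theoretical Contribution.** Theorem 1 bounds the error of CPQ at every agent, and Theorem 2 gives a matching lower bound. Theorem 3 removes the need to know $B$. The network may be directed, and no mixing weights are used.

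Our proofs draw on Haeupler's projection method [13], the area theorem of coding theory [15], geometric subsampling [16] and region growing [17]. The statistical part uses monotone variance reduction [18], correction through an approximate model [19] and the absorbing-state argument of [20].

## II. Notation and Problem Formulation

**Graph Model.** The agents have labels in $[N]$. In step $t=1,\dots,T$, each agent broadcasts one message, which is delivered to its out-neighbors in a directed graph $\mathcal G(t)$. The graph sequence is arbitrary but fixed in advance. A sender is not told who hears it.

**Assumption 1.** The union of any $B$ consecutive graphs is strongly connected.

This is weaker than the assumption in [1]. There, the product $W$ of any $B$ consecutive mixing matrices has unit row and column sums and satisfies $\|W-\mathbf 1\mathbf 1^\top/N\|_2\le\omega<1$. Suppose a nonempty proper set $X$ receives no link during these steps, and let $y=\mathbf 1_X-(|X|/N)\mathbf 1$. Then $Wy$ agrees with $y$ on $X$ and sums to zero. This forces $\|Wy\|_2\ge\|y\|_2$, a contradiction.

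We say that $u$ *reaches* $v$ during a time interval if information can travel from $u$ to $v$ in that interval, using at most one link per step. Every agent reaches itself.

**MDP Model.** The MDP has $S$ states, $A$ actions, an unknown kernel $P$, deterministic rewards $\mathcal R(s,a)\in[0,1]$ and a discount factor $\gamma\in[1/2,1)$. Its optimal value functions are $V^*$ and $Q^*$. For a function $f$ on states, $Pf$ and $\operatorname{Var}(f)$ denote the mean and variance of $f(s')$ under $s'\sim P(\cdot\mid s,a)$. Inequalities between such expressions are meant for every pair $(s,a)$.

It is convenient to use the costs $c=1-\mathcal R$ and the optimal cost-to-go $J^*=H-V^*$. Then
$$J^*=\min_a\,(c+\gamma PJ^*),\qquad Q^*=H-c-\gamma PJ^*.$$
A function $J$ on states is a *subsolution* if $J\le c+\gamma PJ$. The Bellman operator is a monotone contraction, so every subsolution satisfies $J\le J^*$.

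**Networked Q-Learning Problem.** As in [1], in each step every agent observes the rewards and draws one independent next state for each pair $(s,a)$. After $T$ steps, agent $i$ outputs a table $Q_i$. The goal is to make $\max_i\|Q_i-Q^*\|_\infty$ small with probability at least $1-\delta$.

The agents know $N$, $T$ and, until Section V, $B$. They have private randomness and share a random string. We call all of this randomness the *coins*, and it is independent of the samples. Throughout, $C$ is a sufficiently large universal constant, and
$$N_T=\min\{N,\,1+T/B\},\qquad \iota=\log(4SANT/\delta),\qquad \lambda=\lceil\log_2N\rceil+1.$$

## III. Coded Polling Q-Learning

CPQ runs in logarithmically many epochs. In each epoch, an agent obtains some agent's current value function, together with a Bellman backup of it averaged over $g$ agents. It then improves that function using its own samples. Different agents may work with different functions and different groups.

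**Module 1 (Gathering).** Each agent $i$ holds a token $x_i\in\mathbb F_2^b$ and wants to learn the tokens of any $n$ distinct agents. Let $\beta$ be the allowed failure probability, and put $r=16n$. The shared string assigns to each agent an independent uniform *signature* $h_i\in\mathbb F_2^\ell$.

A *run at rate $p$* has four stages.

1. Agent $i$ draws a uniform *tag* $\sigma_i\in\mathbb F_2^r$ and a bit $\chi_i\sim\mathrm{Bernoulli}(p)$. It is *active* if $\chi_i=1$. Its initial packet is $(\sigma_i,\ \chi_ih_i,\ \chi_ix_i)$.
2. In every step, each agent broadcasts the sum of a uniformly random subset of its packets. It stores all packets it receives.
3. At the end, each agent scans its packets in order of arrival, breaking ties by sender label. It *keeps* a packet if its tag is outside the span of the tags already kept. Thus it keeps at most $r$ packets.
4. For each $j\in[N]$, it checks by Gaussian elimination whether some sum of kept packets has $h_j$ in its second field. If so, it *accepts* the third field as the token of $j$.

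A *batch* consists of one run at each of the rates $2^{-1},\dots,2^{-\lambda}$. The module executes $\lceil16\lambda\log(2N/\beta)\rceil$ batches in parallel, with independent private coins in all runs. If there are $\varrho$ runs in total, the signature length is $\ell=r+\lceil\log_2(2\varrho N^2/\beta)\rceil$.

**Module 2 (Polling).** Each agent owns a *question* and can compute an *answer* to any question. A *result* consists of one question and the rounded average of the answers given to it by $g$ distinct agents. The aim is to give every agent a result, with failure probability $\beta$.

The module lasts for $\lambda$ periods of $D$ steps each. The shared string provides a uniformly random priority order on $[N]$.

1. In every step, each agent broadcasts the question of the highest-priority owner it has heard of, with that owner's label. This is its *current question*.
2. At the start of each period, each agent answers its current question. Its token is this answer together with the owner's label. During the period, the agents run Module 1 on these tokens with $n=4g$ and failure probability $\beta/(2\lambda)$.
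3. At the end of the period, an agent forms a result if it has accepted at least $g$ answers to its current question. It uses the $g$ contributors with the smallest labels.
4. Each agent retains the first result it forms or receives, and broadcasts it in every later step.

We use $\lceil3\log(2N/\beta)\rceil$ independent priority orders in parallel and concatenate their tokens. Ties between results are broken by sender label and then by the index of the order.

**Module 3 (Local Correction).** The parameters are
$$K=\lceil10\log(NT)\rceil+1,\qquad m=\Big\lfloor\frac{T}{3K}\Big\rfloor,\qquad g=\max\Big\{1,\Big\lfloor\min\Big\{\frac N{128},\frac{m}{320B\lambda}\Big\}\Big\rfloor\Big\},$$
$$\theta=\sqrt{\frac{8H\iota}{gm}},\qquad w_k=(0.9^k+50\theta)H.\tag{2}$$
For $w>0$ and $0<\eta\le1/2$, define
$$\phi_{w,\eta}(x)=(1-2\eta)x+\eta x^2/w,\qquad x\in[0,w].$$
We apply this map to functions entrywise. Its convexity will absorb the variance of our estimates.

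A question is a function $J\in[0,H]^S$. To answer it, an agent computes the empirical mean of $f=\phi_{H,\theta}(J)$ over $m$ samples from each pair. Answers and their average are both rounded to the nearest multiple of $\theta$.

Suppose an agent obtains the result $(J,Y)$ in epoch $k$. Let $w=w_k$, let $f=\phi_{H,\theta}(J)$, and let $\hat P$ be the empirical kernel of $m$ further samples of its own. The agent computes
$$\hat c=\tfrac45\,(c+\gamma Y-f-2\theta)_+\tag{3}$$
and finds the unique solution $\hat E\in[0,w]^S$ of
$$\hat E=\min\Big\{w,\ \min_a\,(\hat c+\gamma\hat P\hat E)\Big\}.\tag{4}$$
It then sets
$$F=f+\phi_{w,1/4}(\hat E)-w/30-\theta H.\tag{5}$$
Its next question $J^+$ is $F$ rounded down to a multiple of $\theta$ and clipped to $[0,H]$.

> **Algorithm 1: CPQ.** Every agent starts with the question $J=0$. In each epoch $k=0,\dots,K-1$:
>
> 1. Spend $2m$ steps collecting two fresh sample sets, each with $m$ samples per pair.
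> 2. Run Module 2 with $D=320gB$ and $\beta=\delta/(2K)$, computing all answers from the first set. If $g=1$, each agent instead answers its own question.
> 3. Compute the next question from (3)–(5), using the second set.
>
> Each agent outputs $Q_i=H-c-\gamma Y$, where $Y$ comes from its last result.

Step 2 takes at most $m$ steps, so the algorithm finishes within $T$ steps.

## IV. Main Result

**Theorem 1.** *Suppose Assumption 1 holds and $T\ge CH\iota^2$. With probability at least $1-\delta$, the outputs of CPQ satisfy*
$$\max_{i\in[N]}\|Q_i-Q^*\|_\infty\le C\iota^2\sqrt{\frac{H^3}{T\,\min\{N,\,1+T/B\}}}.\tag{6}$$
*Each message has at most $C\iota^5(SA+N_T)$ bits, and each agent transmits in at most $C\iota^2BN$ steps.*

**Theorem 2.** *For all $N,B,T,A\ge1$ and $S\ge2$, there is an undirected graph sequence satisfying Assumption 1 with the following property. For every algorithm, even one that knows the sequence and sends unlimited messages, there is an MDP on which*
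$$\Pr\bigg[\|Q_1-Q^*\|_\infty\ge\frac1{64}\min\Big\{H,\sqrt{\frac{H^3}{TN_T}}\Big\}\bigg]\ge\frac14.$$

The proofs are in Section VI. We first record what the theorems imply.

• **Optimal Time Complexity.** Solving $TN_T\asymp H^3/\varepsilon^2$ for $T$ gives (1), for any fixed $\delta<1/4$. In the stated range of $\varepsilon$, the expression in (1) is at least $H$. The condition on $T$ in Theorem 1 therefore costs only logarithmic factors.

• **No Network Burn-In.** The condition on $T$ involves the network only through $\log N$. Up to logarithms, the speedup grows linearly in $T$ until it reaches $N$. From then on, the number of transmissions depends only logarithmically on $T$ and $H$.

• **Message Size.** When $SA\ge N_T$, a message has the size of $\tilde O(1)$ Q-tables. Relaying the tables of $N_T$ agents in each message would instead cost $SA\cdot N_T$ numbers.

• **Scope.** Optimality is in the worst case over Assumption 1. On a network known to mix quickly, consensus can reach the full speedup sooner. Our analysis does not cover links that depend on the samples or the coins. For $\varepsilon>\sqrt{BH}$, our time bound has an additional term $\tilde O(H)$ that Theorem 2 does not match.

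## V. Q-Learning under Unknown Connectivity

Connectivity is needed for a poll to succeed. It is not needed for the results that a poll produces to be valid. This lets us drop the knowledge of $B$.

Run one copy of CPQ with $g=1$, and one for each power of two with $2\le g\le\min\{N/128,T\}$. All copies run in parallel on the same samples, with $D=\lfloor m/\lambda\rfloor$ and $\beta=\delta/(2K\lambda)$. An agent that obtains no result owns no question in the next epoch of that copy. It still relays and answers, and uses a dummy token if it knows no question.

Each agent outputs the table from the largest $g$ for which it holds a result in the last epoch. It also outputs the number $e_i=53\theta H$, using that copy's $\theta$.

**Theorem 3.** *Let $T\ge CH\iota^2$. On every graph sequence, with probability at least $1-\delta$, this variant satisfies $\|Q_i-Q^*\|_\infty\le e_i$ for all $i$. If Assumption 1 holds, then on the same event every $e_i$ is at most the right side of (6). Messages have $\tilde O(SA+\min\{N,T\})$ bits.*

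## VI. Analysis

We first analyze communication. The first lemma shows that an agent collects independent equations at a constant rate per $B$ steps. Its proof adapts the projection method of [13].

**Lemma 1 (Growth of the Rank).** *Suppose Assumption 1 holds and $2\le r\le N/2$. In a run of at least $5rB$ steps, any given agent $v$ keeps $r$ packets with probability at least $1/2$.*

*Proof.* Fix a nonzero $\nu\in\mathbb F_2^r$. Call an agent *aware* if it holds a packet whose tag has inner product $1$ with $\nu$. Initially, agent $i$ is aware exactly when $\mu_i:=\langle\sigma_i,\nu\rangle=1$.

If $u$ is aware before step $t$, let $\xi_{u,t}$ be the inner product of $\nu$ with the tag that $u$ broadcasts in that step. Otherwise, let $\xi_{u,t}$ be a fresh fair bit. Given the past, the bits $(\xi_{u,t})_u$ are independent and fair. Hence all the $\mu_i$ and $\xi_{u,t}$ are independent fair bits. An aware agent with $\xi_{u,t}=1$ makes all its out-neighbors aware.

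Let $X$ be the set of agents that reach $v$ using only broadcasts with $\xi_{u,t}=1$. If $v$ is unaware at the end, then $\mu_i=0$ for all $i\in X$. This has probability $\mathbb E\,2^{-|X|}$.

Construct $X$ backward in time, starting from $\{v\}$ and exposing the bits in windows of $B$ steps. Suppose the current set is not $[N]$. By Assumption 1, some link enters it during the next window to be exposed. The bit of that broadcast is still unexposed, so the set grows with conditional probability at least $1/2$.

Therefore $|X|$ stochastically dominates $\min\{N,\mathrm{Bin}(5r,1/2)\}$, and
$$\mathbb E\,2^{-|X|}\le2^{-N}+(3/4)^{5r}\le2\cdot4^{-r}.$$
The tags at $v$ span $\mathbb F_2^r$ unless $v$ is unaware for some nonzero $\nu$. By a union bound, this has probability at most $2^{1-r}\le1/2$. ∎

These $r$ equations may involve far more than $r$ unknowns. Making agents inactive removes unknowns, but the best rate depends on the network. The next lemma, a form of the area theorem [15], shows that the dyadic rates together always suffice.

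**Lemma 2 (Isolated Columns).** *Let $M$ be a matrix over $\mathbb F_2$ with $N$ columns and rank $r\ge1$. Let $Z_p$ contain each column index independently with probability $p$. Call $i\in Z_p$ isolated if column $i$ is outside the span of the other columns indexed by $Z_p$. If $I(p)$ is the expected number of isolated indices, then*
$$\sum_{j=1}^{\lambda}I(2^{-j})\ge r/2.$$

*Proof.* Let $R(p)$ be the expected rank of the columns indexed by $Z_p$. Differentiating with respect to each inclusion probability gives
$$R'(p)=\sum_{i=1}^N\Pr\big[M_i\notin\operatorname{span}\{M_j:j\in Z_p\setminus\{i\}\}\big].$$
Thus $I(p)=pR'(p)$. Each summand is nonincreasing in $p$, so $R(2p)-R(p)\le I(p)$ for $p\le1/2$. Summing over the dyadic rates,
$$\sum_{j=1}^\lambda I(2^{-j})\ge R(1)-R(2^{-\lambda})\ge r-N2^{-\lambda}\ge r-\tfrac12\ge\tfrac r2.\qquad∎$$

**Lemma 3 (Gathering).** *The labels accepted in Module 1 depend only on the graphs and the coins. There is an event of probability at least $1-\beta$, determined by the coins, on which the following hold.*

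*(a) Every accepted token is correct, and its source reaches the accepting agent during the module.*

*(b) If Assumption 1 holds, $n\le N/32$, and the module lasts at least $80nB$ steps, then every agent accepts the tokens of at least $n$ agents.*

*Proof.* Acceptance is decided by the first two fields, which do not involve the tokens.

Fix an agent $v$ and a run. Every packet is a formal linear combination of the $N$ initial packets. Let $M$ be the matrix whose rows are the coefficient vectors of the packets kept by $v$. It is determined by the tags and the random subsets, so it is independent of the bits $\chi_i$ and the signatures $h_i$. Its rows are linearly independent, because their tags are.

(a) A sum of kept packets corresponds to a vector $y$. Its last two fields are
$$\Big(\sum_iz_ih_i,\ \sum_iz_ix_i\Big),\qquad\text{where } z_i=(y^\top M)_i\,\chi_i.$$
If $z$ is not the $j$-th unit vector, then $\sum_iz_ih_i=h_j$ with probability $2^{-\ell}$. There are at most $\varrho N^22^r$ choices of the run, $v$, $j$ and $y$. So, except with probability $\beta/2$, every acceptance of a label $j$ comes from the $j$-th unit vector. In that case the third field is $x_j$. Also, column $j$ of $M$ is nonzero, so $j$ reaches $v$.

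(b) Suppose that $i$ is isolated among the active columns of $M$. Then some $y$ has inner product $1$ with column $i$ and $0$ with every other active column, so $v$ accepts $i$.

Say that a run *yields* $i$ if $M$ has $r$ rows and $i$ is isolated. A run yields at most $r$ labels, since isolated columns are linearly independent. Let $\pi_{ij}$ be the probability that a run at rate $2^{-j}$ yields $i$, and let $\pi_i=\sum_j\pi_{ij}$. Lemmas 1 and 2 give
$$\sum_i\pi_i\ge\frac12\cdot\frac r2=\frac r4.$$
Only active agents can be yielded, so $\pi_i\le\sum_j2^{-j}\le1$.

Let $U$ be the set of labels yielded by one batch. Its runs are independent, so
$$\mathbb E|U|\ge\sum_i\big(1-e^{-\pi_i}\big)\ge\frac12\sum_i\pi_i\ge\frac r8.$$
Since $|U|\le\lambda r$, we have $|U|\ge r/16=n$ with probability at least $1/(16\lambda)$. All batches fail for $v$ with probability at most $\beta/(2N)$. A union bound over $v$ completes the proof. ∎

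The gathered answers can be averaged only if they concern the same question. We show that this happens somewhere in the past of every agent.

**Lemma 4 (Polling).** *In Module 2, there is an event of probability at least $1-\beta$, determined by the coins, on which the following hold.*

*(a) Every result is formed from the answers of $g$ distinct agents to one question. Its owner and contributors do not depend on the contents of the questions or answers.*

*(b) If Assumption 1 holds, every agent owns a question, $g\le N/128$ and $D\ge320gB$, then every agent obtains a result.*

*Proof.* The events of Lemma 3 hold in all $\lambda$ periods with probability at least $1-\beta/2$. Fix coins of Module 1 for which they do. All decisions in Module 2 then depend only on labels and priorities, which proves (a).

For (b), define two sets for each agent $v$ and period $j$:

- $\mathcal C_j(v)$ is the set of agents that reach $v$ during period $j$.
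- $\mathcal I_j(v)$ is the set of agents that reach $v$ during periods $1,\dots,j$, with $\mathcal I_0(v)=\{v\}$.

If $u\in\mathcal C_j(v)$, then $\mathcal I_{j-1}(u)\subseteq\mathcal I_j(v)$. Call the pair $(v,j)$ *settled* if
$$|\mathcal I_{j-1}(u)|\ge\tfrac12|\mathcal I_j(v)|\qquad\text{for all }u\in\mathcal C_j(v).$$

Fix an agent $v_0$ and start from $(v_0,\lambda)$. Whenever the current pair $(v,j)$ is not settled, move to $(u,j-1)$ for some $u$ that violates the inequality. Each move more than halves the size of the set $\mathcal I$. Since $2^\lambda>N$, there cannot be $\lambda$ moves. So we stop at a settled pair $(v,j)$ with $j\ge1$. This pair depends only on the graphs, and $v$ reaches $v_0$ during the remaining periods.

Let $U\subseteq\mathcal C_j(v)$ be the set of labels that $v$ accepts in period $j$. By Lemma 3, $|U|\ge4g$, and $U$ does not depend on the priorities.

Consider one priority order. At the end of period $j$, the current question of $v$ belongs to the highest-priority member $o$ of $\mathcal I_j(v)$. This member is uniform in $\mathcal I_j(v)$. An agent $u\in U$ answered the question of $o$ whenever $o\in\mathcal I_{j-1}(u)$. Since $(v,j)$ is settled, this has probability at least $1/2$.

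The fraction of $U$ that answered this question therefore has mean at least $1/2$. It is at least $1/4$ with probability at least $1/3$. In that case $v$ holds a result at the end of period $j$, and hence $v_0$ holds one at the end of the module. All priority orders fail for $v_0$ with probability at most $\beta/(2N)$. A union bound over $v_0$ proves (b). ∎

We turn to the statistical error. The map $\phi=\phi_{w,\eta}$ is nondecreasing, convex and $1$-Lipschitz on $[0,w]$. It satisfies $\phi(0)=0$ and $x-\eta w\le\phi(x)\le x$. Hence, for $x,y\in[0,w]$ and $z\ge0$,
$$x\le z+\gamma y\quad\Longrightarrow\quad\phi(x)\le z+\phi(\gamma y)\le z+\gamma\phi(y).\tag{7}$$
For $f\in[0,w]^S$, we also have
$$P\phi(f)=\phi(Pf)+\frac\eta w\operatorname{Var}(f),\qquad\operatorname{Var}(\phi(f))\le\operatorname{Var}(f).\tag{8}$$

Let $P_n$ be the empirical kernel of $n$ samples per pair, independent of $f$. For each pair, Bernstein's inequality and the AM–GM inequality give, with probability at least $1-2e^{-2\iota}$,
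$$|(P_n-P)f|\le\sqrt{\frac{4\iota\operatorname{Var}(f)}n}+\frac{4w\iota}{3n}\le\frac\eta w\operatorname{Var}(f)+\frac{2w\iota}{\eta n}.\tag{9}$$

Call $J\in[0,H]^S$ *$k$-good* if it is a subsolution and $J^*-J\le w_k-\theta H$.

**Lemma 5 (Progress in One Epoch).** *Let $m\ge330H\iota$. Fix a $k$-good question $J$ and a set of $g$ contributors, and let $Y$ be their rounded average answer. With probability at least $1-2SA(m+3)e^{-2\iota}$ over the samples of the epoch, the next question $J^+$ is $(k+1)$-good, and*
$$\|H-c-\gamma Y-Q^*\|_\infty\le w_k+2\theta H.\tag{10}$$

*Proof.* Note that $\theta\le1/2$. Put $w=w_k$, $\psi=\phi_{w,1/4}$, $\kappa=w/(30H)$, and
$$f=\phi_{H,\theta}(J),\qquad E=J^*-f,\qquad c'=c+\gamma Pf-f.$$
Since $J$ is $k$-good, $0\le E\le w$. The Bellman equation for $J^*$ gives $E\le c'+\gamma PE$.

**The polled backup.** Apply (9) to $f$ with range $H$, $\eta=\theta/4$ and $n=gm$. By (2), the last term of (9) equals $\theta$. The two roundings add at most $\theta$. With (8), this gives
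$$|Y-Pf|\le\frac{\theta}{4H}\operatorname{Var}(J)+2\theta.\tag{11}$$
Since $\operatorname{Var}(J)\le H^2/4$ and $H\ge2$, the right side is at most $2\theta H$. Together with $\|E\|_\infty\le w$, this proves (10).

Because $J$ is a subsolution, (7) and (8) give $c'\ge\gamma(\theta/H)\operatorname{Var}(J)\ge0$. So (11) implies
$$|(c+\gamma Y-f)-c'|\le c'/4+2\theta.$$
By (3),
$$\tfrac35c'-4\theta\le\hat c\le c'.\tag{12}$$

**The local model.** Condition on the first sample sets. This fixes $\hat c$ and does not change the law of $\hat P$. We claim that, with high probability,
$$|(\hat P-P)\psi(E)|\le\frac{\operatorname{Var}(E)}{4w}+\kappa,\qquad|(\hat P-P)\hat E|\le\frac{\operatorname{Var}(\hat E)}{4w}+\kappa.\tag{13}$$
The first bound follows from (8) and (9) with $\eta=1/4$, since $8w\iota/m\le\kappa$.

The second needs care because $\hat E$ depends on $\hat P$. Following [20], fix a state $s$. For $z\in[0,w]$, let $\hat E^{s,z}$ equal $z$ at $s$ and solve (4) at all other states. This function lies in $[0,w]^S$ and is independent of the samples drawn at $s$. By contraction,
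$$\|\hat E^{s,z}-\hat E^{s,z'}\|_\infty\le|z-z'|,\qquad\hat E=\hat E^{s,\hat E(s)}.$$
Apply (9) with $\eta=1/4$ at each pair $(s,a)$ to the $m+1$ functions with $z\in\{0,w/m,\dots,w\}$. One of them is within $w/m$ of $\hat E$. Replacing it by $\hat E$ changes the deviation by at most $2w/m$ and the variance by at most $4w^2/m$. The resulting additive term is $(8\iota+3)w/m\le\kappa$, which proves (13).

We have used (9) $m+3$ times per pair, which gives the stated probability. The rest of the proof is deterministic.

**The new question is a subsolution.** By (4), $\hat E\le\hat c+\gamma\hat P\hat E$. Using (7), (13), (8) and (12) in turn,
$$\psi(\hat E)\le\hat c+\gamma\psi(\hat P\hat E)\le\hat c+\gamma\Big(\psi(P\hat E)+\frac{\operatorname{Var}(\hat E)}{4w}+\kappa\Big)\le c'+\gamma P\psi(\hat E)+\kappa.$$
Since $F=f+\psi(\hat E)-H(\kappa+\theta)$, this says that $F\le c+\gamma PF-\theta$.

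Rounding down lowers each entry by at most $\theta$, so the rounded function is a subsolution. Its maximum with the subsolution $0$ is again a subsolution. That maximum is at most $J^*\le H$, so it equals $J^+$.

**The error contracts.** From $E\le c'+\gamma PE$, together with (7), (8) and (13),
$$\psi(E)\le c'+\gamma\Big(P\psi(E)-\frac{\operatorname{Var}(E)}{4w}\Big)\le c'+\gamma\hat P\psi(E)+\kappa.$$
Let $G=\frac35\psi(E)-H(4\theta+\kappa)$. By (12), $G\le\hat c+\gamma\hat PG$, and clearly $G\le w$. The map in (4) is a monotone contraction, so $G\le\hat E$.

Using $\psi(x)\ge x/2$ twice,
$$\psi(\hat E)\ge\tfrac12G\ge\tfrac3{20}E-2\theta H-\tfrac{w}{60}.$$
Finally, $J^+\ge F-\theta$, so
$$J^*-J^+\le E-\psi(\hat E)+\tfrac w{30}+2\theta H\le0.9\,w+4\theta H=w_{k+1}-\theta H.\qquad∎$$

*Proof of Theorem 1.* We have $K=O(\iota)$, so $T\ge CH\iota^2$ implies $m\ge330H\iota$.

With probability at least $1-\delta/2$, the event of Lemma 4 holds in all epochs. Fix such coins. If $g=1$, no event is needed. Every agent now obtains a result in every epoch, and the owner and contributors of that result are fixed. The samples remain independent, and the questions of epoch $k$ depend only on samples from earlier epochs.

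The initial question $J=0$ is $0$-good. Apply Lemma 5 to each agent in each epoch, conditionally on the earlier samples. The total failure probability is at most
$$2SANK(m+3)e^{-2\iota}\le2SANTe^{-2\iota}\le\frac{\delta}{8N}.\tag{14}$$
Outside this event, all questions of epoch $k$ are $k$-good. Since $0.9^{K-1}\le1/(NT)\le\theta$, inequality (10) gives
$$\|Q_i-Q^*\|_\infty\le53\,\theta H\qquad\text{for all }i.$$
By (2), $m=\Omega(T/\iota)$ and $g=\Omega(N_T/\iota^2)$. Hence $\theta^2=O\big(H\iota^4/(TN_T)\big)$, which proves (6).

Questions, answers and results each take $O(SA\,\iota)$ bits. A token contains $O(\iota)$ answers, and a message contains $O(\iota^3)$ packets. Each packet has a tag and a signature of $O(g+\iota)$ bits. Since $g\le N_T$, the bound on message size follows. Each agent transmits in at most $320K\lambda gB=O(\iota^2BN)$ steps. ∎

*Proof of Theorem 2.* Let $\mathcal G(t)$ be a path on $[N]$ when $B$ divides $t$, and empty otherwise. At most $N_T$ agents reach the endpoint, agent 1, within $T$ steps. Its output therefore depends on at most $TN_T$ samples per pair.

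We use a two-point construction in the style of [6]. Action 1 in state 1 has reward 1. It moves to an absorbing state 0 with probability $q$ and otherwise stays in state 1. All other pairs have reward 0 and lead to state 0. Then
$$Q^*(1,1)=\frac1{1-\gamma+\gamma q}.$$
Take $q_0=1/(2H)$ and $q_1=(1+\eta)/(2H)$, where $\eta=\frac12\min\{1,\sqrt{H/(TN_T)}\}$. Both values of $Q^*(1,1)$ are at least $H/2$, so they differ by at least
$$\gamma(q_1-q_0)H^2/4\ge\eta H/16.$$
The Kullback–Leibler divergence between the two laws of the available samples is at most
$$TN_T\,\frac{(q_1-q_0)^2}{q_0(1-q_0)}\le\frac{TN_T\,\eta^2}H\le\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So on one of the two MDPs, the error is at least $\eta H/32$ with probability at least $1/4$. ∎

*Proof of Theorem 3.* There are at most $\lambda\le N$ copies. The events of Lemma 4 hold in all copies and epochs with probability at least $1-\delta/2$. Fix such coins.

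Lemma 4(a) needs no connectivity. By induction over the epochs, it shows that the agents holding results, and the owners and contributors of those results, are fixed. Every question after the first epoch comes from a result of the previous epoch. So the induction in the proof of Theorem 1 applies to every result that is produced. By (14), it fails in some copy with probability at most $\delta/8$. The copy with $g=1$ always produces results, so every agent has an output, and $\|Q_i-Q^*\|_\infty\le e_i$.

Now suppose Assumption 1 holds, and let $g'$ be the largest power of two that is at most the value of $g$ in (2). Either $g'=1$, or $g'\le N/128$ and $320g'B\le\lfloor m/\lambda\rfloor$. In the second case Lemma 4(b) applies. In both cases, this copy gives every agent a result in every epoch. Hence $e_i$ is at most $\sqrt2$ times the bound $53\theta H$ from the proof of Theorem 1. Summing the message sizes over the copies gives the last claim. ∎

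## VII. Conclusion

We determined, up to logarithmic factors, the worst-case time needed for Q-learning over unknown directed time-varying networks, for accuracies $\varepsilon\le\min\{\sqrt{BH},H/100\}$. Coded messages achieve the same worst-case rate as unlimited communication on a known network. The polling procedure does not use the structure of the MDP, so it may also be useful in other decentralized stochastic algorithms. It remains open whether the $\tilde O(N_T)$-bit header and the condition $T=\tilde\Omega(H)$ can be removed.
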